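\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\title{Conditional Gradient Sliding in $\ell_p$ Geometry: a Tight High-Dimensional Trade-off Between Gradients and Linear Minimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditional Gradient Sliding in $\ell_p$ Geometry}
\institute{}
\maketitle

\begin{abstract}
In Euclidean space, conditional gradient sliding minimizes a smooth convex function with $O(\varepsilon^{-1/2})$ gradient rounds and $O(\varepsilon^{-1})$ linear minimizations. The gradient-free method ZO-SCGS of Lobanov et al.\ uses this guarantee in $\ell_p$ norms. We show that for $1\le p<2$ no algorithm has it, if the feasible set is known only through linear minimization and the dimension is polynomially large. For $L$-smooth functions on sets of $\ell_p$-diameter $D$, every randomized method with $N$ rounds of polynomially many queries and $K\ge N$ linear minimizations has worst-case error $\Omega\big(LD^2N^{-1}(N/K)^{2/q}\big)$, where $1/p+1/q=1$. Thus a budget of $O(\varepsilon^{-1})$ linear minimizations forces $\Omega(\varepsilon^{-1})$ rounds. With stochastic gradients of bounded $\ell_q$-variance it also forces $\Omega(\varepsilon^{-3})$ samples. For each fixed $p\in(1,2)$, a new sliding method matches our bounds on rounds and samples simultaneously. In particular, full acceleration costs $\Theta(\varepsilon^{-(q+2)/4})$ linear minimizations.
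\end{abstract}

\section{Introduction}
The conditional gradient method \cite{FW,LP} accesses its feasible set through a linear minimization oracle (LMO). For an $L$-smooth convex function on a set of diameter $D$, it reaches accuracy $\varepsilon$ with $O(\Gamma)$ gradients and $O(\Gamma)$ LMO calls, where
\[
\Gamma:=LD^2/\varepsilon .
\]
Here $L$ and $D$ may be measured in any norm \cite{Jaggi}. Accelerated methods need only $O(\sqrt\Gamma)$ gradients in each $\ell_p$ norm with $1\le p\le2$, up to a logarithm of the dimension, but they project onto the set \cite{Lan12}. In the Euclidean norm, the conditional gradient sliding method of Lan and Zhou \cite{LZ} has both advantages: it uses $O(\sqrt\Gamma)$ gradients and $O(\Gamma)$ LMO calls.

The case $p<2$ is of special interest in gradient-free optimization, because the variance of the two-point gradient estimate in the dual norm scales as $d^{2-2/p}$ rather than $d$. Lobanov, Anikin, Gasnikov, Gornov and Chukanov \cite{Source} exploit this in their method ZO-SCGS. They measure smoothness and diameter in $\ell_p$, measure variance in $\ell_q$, and substitute these constants into the rate of \cite{LZ}. For smooth problems they state $\sim\varepsilon^{-1/2}$ iterations, $\sim\varepsilon^{-1}$ LMO calls and $\sim\min\{q,\ln d\}\,d^{2-2/p}\varepsilon^{-2}$ function values \cite[Remark 2]{Source}. Their inner procedure, however, is Euclidean. This raises the question of whether any form of sliding supports the substitution.

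In this paper we show that none does, and we determine what can be achieved instead. For sets given only by an LMO, and in high dimension, the answer is governed by
\begin{equation}\label{eq:E}
\Err(N,K):=\frac{LD^2}{N}\Big(\frac NK\Big)^{2/q},
\end{equation}
where $N$ counts rounds of queries to the objective and $K$ counts LMO calls. At $p=2$ this is the familiar $LD^2/K$, which does not involve $N$. For every $p<2$ the two resources are coupled.

\subsection{Our Contributions}
The lower bounds below concern smooth convex problems whose feasible set is given only by an LMO. They require the dimension to exceed a fixed polynomial in the budgets.
\begin{itemize}
\item[$\bullet$] Every randomized method with $N$ rounds of polynomially many exact queries and $K\ge N$ LMO calls has worst-case error $\Omega(\Err(N,K))$. A companion bound holds for the number of stochastic gradients (Theorem~\ref{th:lower}).
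\item[$\bullet$] We give a sliding method for $\ell_p$ norms (Theorem~\ref{th:upper}). For fixed $p\in(1,2)$ and every LMO budget between $\Gamma$ and $\Gamma^{(q+2)/4}$, it is optimal in both rounds and samples, up to constants (Corollary~\ref{cor}).
\item[$\bullet$] For $p=1$, LMO calls beyond $O(\Gamma)$ give no acceleration. The minibatch Frank--Wolfe method is optimal in rounds, and optimal in samples up to a factor $\ln d$.
\item[$\bullet$] For $p<2$, no method meets the three smooth-case estimates of \cite{Source} together. For fixed $p>1$, our method recovers the stated numbers of iterations and function values by using more LMO calls (Remarks~\ref{rem:source} and~\ref{rem:zo}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{s:rel} reviews earlier work and Section~\ref{s:setup} fixes the model. Section~\ref{s:main} contains the hard instance, the method and the theorems. Sections~\ref{s:disc} and~\ref{s:concl} discuss their scope. The theorems and the corollary are proved in the appendices.

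\section{Related Works}\label{s:rel}
\textbf{Conditional gradient methods.} Stochastic Frank--Wolfe uses $O(\varepsilon^{-3})$ samples and $O(\varepsilon^{-1})$ LMO calls \cite{HL}. Euclidean sliding reduces the first number to $O(\varepsilon^{-2})$ \cite{LZ}, and our method keeps its outer loop. Our inner analysis builds on the primal-dual view of conditional gradients \cite{Bach} and on its version for H\"older gradients \cite{Nest18}. The exponent $1/q$ is that of the approximate Carath\'eodory theorem in $\ell_p$, which is connected to Frank--Wolfe in \cite{CP}. The idea of following an inexact proximal step by a separate dual update comes from \cite{SS}; see \cite{CGM} for general norms. Infeasible auxiliary iterates are used with an LMO in \cite{GK}.

\noindent\textbf{Lower bounds.} The bound $\Omega(LD^2/K)$ is due to \cite{Jaggi,Lan13}. Recent lower bounds for LMO methods on strongly convex sets \cite{GL,Pok} also count LMO calls. Guzm\'an and Nemirovski \cite{GN} show that Frank--Wolfe is nearly optimal on the $\ell_\infty$ ball, where projections do not give acceleration either. Parallel lower bounds in $\ell_p$ appear in \cite{DG}. These last two works let the method know the set, so for $p\le2$ they cannot go beyond the accelerated rate. We borrow three devices: ordered random directions \cite{Nem}, a ``wall'' that hides them from parallel queries \cite{BJLLS}, and a Bernoulli oracle that delays progress along a chain \cite{Arj}. We know of no earlier lower bound of the form \eqref{eq:E} with $p<2$.

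\noindent\textbf{Gradient-free methods.} The $\ell_q$ moment bounds for two-point estimates are from \cite{Shamir,Gas}. A zero-order conditional gradient method with $O(d\varepsilon^{-3})$ calls is given in \cite{BG}. Lower bounds on the number of function values in $\ell_p$ geometry, for known sets, are proved in \cite{Dorn}.

\section{Setup}\label{s:setup}
Let $1\le p\le2$ and $1/p+1/q=1$. The problem is
\[
f^*:=\min_{x\in Q}f(x),
\]
where $Q\subset\R^d$ is convex and compact, with $\ell_p$-diameter at most $D$.

\begin{definition}[Oracles]
The LMO maps $\lambda\in\R^d$ to a minimizer of $\ip{\lambda}{x}$ over $Q$. Its tie-breaking rule is part of the instance. An \emph{exact query} at $x\in\R^d$ returns $f(x)$ and $\nabla f(x)$. A \emph{stochastic query} returns a vector $G(x,\xi)$, with a fresh independent sample $\xi$.
\end{definition}

\begin{definition}[Method]
A method knows $d,p,L,D,\sigma$ and a point $x_0\in Q$, and learns about $Q$ and $f$ only from the oracles. It chooses its calls and its output by arbitrary measurable randomized rules. A \emph{round} is a batch of queries chosen before any of their answers is seen. LMO calls are fully adaptive and do not count as rounds. Budgets must hold for every sequence of answers.
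\end{definition}

Exact queries contain function values, so lower bounds for them cover gradient-free methods.

\subsection{Assumptions}
\noindent\textbf{Assumption 1 (Smoothness).} The function $f$ is convex, and for all $x,y$
\[
\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p .
\]
\textbf{Assumption 2 (Variance).} For all $x$,
\[
\E\, G(x,\xi)=\nabla f(x),\qquad \E\|G(x,\xi)-\nabla f(x)\|_q^2\le\sigma^2 .
\]
These are the conditions under which \cite[Assumptions 4 and 5]{Source} invokes sliding. Our hard instances satisfy them on all of $\R^d$, while our method needs them only on $Q$.

\subsection{Notation}
For $1<r<\infty$ let $J_r(x):=\nabla\frac12\|x\|_r^2$. For $p>1$ we have $\ip{J_p(x)}{x}=\|x\|_p^2$, $\|J_p(x)\|_q=\|x\|_p$ and $J_q=J_p^{-1}$. We use two standard facts \cite{BCL}: $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$, and $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\ell_q$. By the second fact and induction, the average $g$ of $B$ stochastic queries at $x$ satisfies
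\begin{equation}\label{eq:batch}
\E\|g-\nabla f(x)\|_q^2\le(q-1)\sigma^2/B .
\end{equation}
We write $A_k:=k(k+1)/2$ and $\zeta_k:=2/(k+1)$, so that $A_k\zeta_k=k$ and $A_k(1-\zeta_k)=A_{k-1}$.

\section{Main Result}\label{s:main}
\subsection{Intuition}
The hard set has $m$ groups of $n$ vertices. All vertices are far apart in $\ell_p$, but the objective essentially sees only the total weight of each group, and it penalizes concentration. A good point must therefore use many groups. The LMO discloses vertices in a fixed order. To get past a group, a method must either list its $n$ vertices or spend a round of queries.

A linear functional that equals $1$ on $n$ disjointly supported unit vectors can have $\ell_q$-norm $n^{1/q}$. Making $n$ vertices look alike thus costs a factor $n^{2/q}$ in smoothness. At $p=2$ this exactly offsets the $n$ wasted LMO calls, and for $p<2$ it does not. The construction below enforces this picture against arbitrary queries.

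\subsection{Hidden vectors}
Given integers $1\le N\le K$, put
\[
n:=\lceil K/N\rceil,\qquad m:=128N,\qquad V:=mn\le256K .
\]
Let $s\ge1$ and $R\ge2$ be integers with $VsR\le d-1$, and let $\rho>0$ satisfy $4\rho^2\le s$. Their values are chosen in Appendix~\ref{a:lower}.

Let $e$ be the first basis vector. Among the other coordinates fix $V$ disjoint blocks, each made of $s$ cells of $R$ coordinates. The random vector $\chi_i$ is supported on block $i$. In each cell of that block it has one nonzero entry, equal to $\pm1$. All positions and signs are uniform and independent.

Group $j$ consists of the indices $(j-1)n<i\le jn$. We write $\chi_{[j]}$ for the sum of its vectors and $x_{[j]}$ for the restriction of $x$ to its blocks. Group $j$ is \emph{silent} at $x$ if
\[
|\ip{\chi_{[j]}}{x}|\le\rho\|x_{[j]}\|_2 .
\]

\begin{lemma}\label{l:tail}
For fixed $x,\lambda\in\R^d$ and $\eta>0$,
\begin{align*}
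\Pr\big(s^{-1/p}|\ip{\lambda}{\chi_i}|>\eta\|\lambda\|_q\big)&\le2\exp(-s\eta^2/2),\\
\Pr(\text{group $j$ is not silent at }x)&\le2R^{-\rho^2/8}.
\end{align*}
\end{lemma}
\begin{proof}
Condition on the support of $\chi_i$. The restriction of $\lambda$ to it has Euclidean norm at most $s^{1/2-1/q}\|\lambda\|_q$, so Hoeffding's inequality gives the first bound.

Next let $z\in\R^R$ and $r=\|z\|_2$. Comparing power series gives
\[
\frac1R\sum_{l=1}^R\cosh z_l\le1+\frac{\cosh r-1}{R}.
\]
If $r\ge\frac12\ln R$, the right side is at most $\exp(r)$. Otherwise it is at most $1+r^2\exp(r)/(2R)\le1+r^2/(2\sqrt R)$. In both cases it is at most $\exp(2r^2/\ln R)$. Multiplying over cells, we get
\[
\E\exp(\theta\ip{\chi_{[j]}}{x})\le\exp\big(2\theta^2\|x_{[j]}\|_2^2/\ln R\big)
\]
for all real $\theta$. Chernoff's bound gives the second claim.\qed
\end{proof}

\subsection{The feasible set}
Put $\alpha:=1/(16\sqrt V)$ and $\eta:=\alpha/(8V)$. Define
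\[
w_i:=(2-i/V)\,e+s^{-1/p}\chi_i,\qquad Z:=\{x:\ip{e}{x}=0,\ \|x\|_p\le\alpha\},
\]
\[
Q_k:=\operatorname{conv}\big(Z\cup\{w_1,\dots,w_k\}\big),\qquad Q:=Q_V,\qquad x_0:=0 .
\]
All points of $Q$ have $\ell_p$-norm at most $3$, so its diameter is at most $6$.

If the minimum over $Q_k$ is attained on $Z$, the LMO of $Q_k$ returns a point of $Z$, chosen by a fixed measurable rule that depends only on $\lambda$. Otherwise it returns the minimizing $w_i$ of least index.

\begin{lemma}\label{l:lmo}
Let $k<V$ and $\lambda=\lambda_0e+\lambda'$ with $\ip{e}{\lambda'}=0$. Suppose that $s^{-1/p}|\ip{\lambda'}{\chi_i}|\le\eta\|\lambda'\|_q$ for all $i>k$. Then the LMOs of $Q$ and $Q_{k+1}$ agree at $\lambda$.
\end{lemma}
\begin{proof}
The minimum over $Z$ is $-\alpha\|\lambda'\|_q$. Suppose that some $w_i$ with $i>k+1$ has a strictly smaller value. Then $(2-i/V)\lambda_0<-(\alpha-\eta)\|\lambda'\|_q$, so $-\lambda_0>\alpha\|\lambda'\|_q/4$. Hence
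\[
\ip{\lambda}{w_i-w_{k+1}}\ge-\lambda_0/V-2\eta\|\lambda'\|_q\ge0 .
\]
By the tie-breaking rule, no $w_i$ with $i>k+1$ is returned.\qed
\end{proof}

\subsection{The objective}
Put
\[
\nu:=n^{-2/q}/m,\qquad \tau:=2n^{-1/q}/m,\qquad \Lambda:=1+4\rho^2 ,
\]
so that $\tau n^{-1/q}=2\nu$ and $\tau^2=\nu/(32N)$. Let $H(r)=r^2/2$ for $0\le r\le\tau$ and $H(r)=\tau r-\tau^2/2$ for $r\ge\tau$. For a scalar $u$ and a vector $b$ define
\[
\Phi(u,b):=\min_{u',b'}\Big\{H\big(\max\{|u'|,\|b'\|_2\}\big)+\tfrac12(u-u')^2+\tfrac12\|b-b'\|_2^2\Big\}.
\]
The objective is
\[
F(x):=\sum_{j=1}^mF_j(x)-\nu\ip{e}{x},\qquad F_j(x):=\Phi\big(u_j(x),b_j(x)\big),
\]
where $u_j(x):=(ns)^{-1/q}\ip{\chi_{[j]}}{x}$ and $b_j(x):=2\rho\,(ns)^{-1/q}x_{[j]}$.

\begin{lemma}\label{l:obj}
The function $F$ satisfies Assumption 1 with $L=\Lambda$. For all $j$ and $x$ we have $\|\nabla F_j(x)\|_q\le\tau\sqrt\Lambda$ and
\begin{equation}\label{eq:Fj}
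\max\{0,\ \tau u_j(x)-\tau^2\}\le F_j(x)\le\tfrac14\big(u_j(x)^2+\|b_j(x)\|_2^2\big).
\end{equation}
There is a non-random function $F_j^0$ whose value and gradient equal those of $F_j$ at every point where group $j$ is silent.
\end{lemma}
\begin{proof}
The function $\Phi$ is the Moreau envelope of a convex $\tau$-Lipschitz function. It is therefore convex, $\tau$-Lipschitz and $1$-smooth in the Euclidean norm. H\"older's inequality gives $|u_j(h)|\le\|h_{[j]}\|_p$. Since $p\le2$,
\[
\sum_j\big(u_j(h)^2+\|b_j(h)\|_2^2\big)\le\sum_j\|h_{[j]}\|_p^2+4\rho^2\|h\|_2^2\le\Lambda\|h\|_p^2 .
\]
The chain rule and the Cauchy--Schwarz inequality now give the smoothness and the gradient bound.

For $r\ge0$ let $\Psi(r):=\min_{r'\ge0}\{H(r')+\frac12(r-r')^2\}$. The minimizer is $r'=\max\{r/2,r-\tau\}$. So $\Psi(r)$ equals $r^2/4$ for $r\le2\tau$ and $\tau r-\tau^2$ for $r\ge2\tau$. Dropping one argument of the maximum in the definition of $\Phi$ gives
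\[
\Phi(u,b)\ge\Psi(|u|),\qquad \Phi(u,b)\ge\Psi(\|b\|_2).
\]
The first inequality yields the lower bound in \eqref{eq:Fj}. The choice $(u',b')=(u,b)/2$ yields the upper bound.

Silence means $|u_j(x)|\le\|b_j(x)\|_2/2$. When $|u|\le\|b\|_2/2$, the second inequality is an equality: take $u'=u$, and take $b'$ along $b$ with length $\max\{\|b\|_2/2,\|b\|_2-\tau\}$. Put $F_j^0(x):=\Psi(\|b_j(x)\|_2)$. Then $F_j-F_j^0$ is differentiable, nonnegative and zero at silent points. Hence its gradient also vanishes there.\qed
\end{proof}

The next lemma says that a good feasible point must correlate with the late vectors.

\begin{lemma}\label{l:gap}
If $x\in Q$ and $s^{-1/q}\sum_{i>2Nn}\ip{\chi_i}{x}\le1/32$, then $F(x)-\min_QF\ge\nu/4$.
\end{lemma}
\begin{proof}
At $\bar x=V^{-1}\sum_iw_i$ we have $\ip{e}{\bar x}\ge1$ and $u_j(\bar x)=n^{-1/q}/m$. Also $\|b_j(\bar x)\|_2=2\rho\,u_j(\bar x)/\sqrt{ns}\le u_j(\bar x)$. By \eqref{eq:Fj}, $F(\bar x)\le\nu/2-\nu=-\nu/2$.

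Write $x=\mu_0z+\sum_{i\ge1}\mu_iw_i$ as a convex combination with $z\in Z$. Let
\[
\phi:=s^{-1/q}\sum_{i\le V}\chi_i,\qquad S:=s^{-1/q}\sum_{i\le2Nn}\ip{\chi_i}{x}.
\]
We have $\ip{\phi}{w_i}=1$ and $|\ip{\phi}{z}|\le\alpha V^{1/q}\le1/16$. Therefore
\[
\ip{e}{x}\le2\sum_{i\ge1}\mu_i\le2\big(\ip{\phi}{x}+\tfrac1{16}\big)\le2S+\tfrac3{16}.
\]
Apply the linear lower bound in \eqref{eq:Fj} to the first $2N$ groups, and $F_j\ge0$ to the rest. This gives
\[
\sum_jF_j(x)\ge\tau n^{-1/q}S-2N\tau^2=2\nu S-\nu/16 .
\]
Hence $F(x)\ge-\nu/4$.\qed
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{th:lower}
For each $a\ge1$ there are constants $c,C>0$, depending only on $a$, with the following property. Let $p\in[1,2]$ and $L,D>0$, let $1\le N\le K$ be integers, and put $\Err=\Err(N,K)$. Consider a method with at most $K$ LMO calls in either of two settings.
\begin{enumerate}
\item[(i)] It makes at most $d^a$ exact queries in at most $N$ rounds, and $d\ge CK^6$.
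\item[(ii)] It makes at most $T\le\sigma^2N^2/(L\Err)$ stochastic queries in any number of rounds, where $\sigma>0$, and $d\ge C(K+T)^6$.
\end{enumerate}
Then there is an instance satisfying Assumption 1, and in case (ii) Assumption 2, on which with probability at least $3/4$ the output $\hat x$ is infeasible or satisfies
\[
f(\hat x)-f^*\ge c\,\frac{LD^2}{N}\Big(\frac NK\Big)^{2/q}.
\]
This instance has $\|\nabla f(x)\|_q\le LD$ for all $x$.
\end{theorem}
The proof is in Appendix~\ref{a:lower}.

\begin{remark}[The estimates for ZO-SCGS]\label{rem:source}
On this instance the Euclidean Lipschitz constant satisfies $M_2\le d^{1/2-1/q}LD$. The batches in \cite[Remark 2]{Source} then add up to $O(dN^4\ln d)\le d^2$ function values, so case (i) applies with $a=2$. With $N\asymp\sqrt\Gamma$ and $K\asymp\Gamma$, it gives error $\Omega(\varepsilon\,\Gamma^{1/2-1/q})$. For each $p<2$ this exceeds $\varepsilon$ once $\Gamma$ is large. Since $d$ is polynomial in $\Gamma$, extra powers of $\ln d$ in the estimates would not help. The Euclidean case of \cite{Source} is unaffected.
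\end{remark}

\subsection{A matching sliding method}
Let $1<p\le2$. Algorithm~\ref{alg} separates two roles of the Euclidean prox-term. The inner loop penalizes the squared $\ell_p$-distance to a centre $v_{k-1}$. The centre then moves by an explicit unconstrained mirror step and may leave $Q$. All query points $z_k$ and the output lie in $Q$.

\begin{algorithm}
\caption{Conditional gradient sliding in $\ell_p$}\label{alg}
\textbf{Input:} $x_0\in Q$, number of rounds $N$, inner length $n$, batch size $B$.
\begin{algorithmic}[1]
\State $y_0\gets x_0$, \ $v_0\gets x_0$
\For{$k=1,\dots,N$}
\State $z_k\gets(1-\zeta_k)x_{k-1}+\zeta_ky_{k-1}$
\State $g_k\gets$ average of $B$ stochastic queries at $z_k$
\State $(y_k,\lambda_k)\gets\mathrm{Inner}\big(kg_k/(24L),\,v_{k-1}\big)$
\State $v_k\gets x_0+\frac{p-1}{3}J_q(\lambda_1+\dots+\lambda_k)$
\State $x_k\gets(1-\zeta_k)x_{k-1}+\zeta_ky_k$
\EndFor
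\State \textbf{output} $x_N$
\Statex
\Procedure{Inner}{$g,v$}
\State $u_0\gets x_0$
\For{$t=1,\dots,n$}
\State $h_t\gets J_p(u_{t-1}-v)$
\State $u_t\gets(1-\zeta_t)u_{t-1}+\zeta_t\,\mathrm{LMO}(g+h_t)$
\EndFor
\State \Return $\big(u_n,\ A_n^{-1}\sum_{t=1}^nt\,h_t\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

For $p<2$ the penalty has only a H\"older gradient. The usual analysis \cite{Nest18} then gives an inner error of order $n^{-(p-1)}$, which is too large to match Theorem~\ref{th:lower}. We obtain $n^{-2/q}$ by charging part of the error to the penalty itself.

\begin{lemma}\label{l:norm}
For $x\in\R^d$, $\|h\|_p\le D$ and $0<\zeta\le1$,
\[
\tfrac12\|x+\zeta h\|_p^2\le\tfrac12\|x\|_p^2+\zeta\ip{J_p(x)}{h}+\zeta\Big(\tfrac14\|x\|_p^2+400\,\zeta^{2/q}D^2\Big).
\]
\end{lemma}
\begin{proof}
We first show that, for all $x$ and $b$,
\begin{equation}\label{eq:holder}
\tfrac12\|x+b\|_p^2-\tfrac12\|x\|_p^2-\ip{J_p(x)}{b}\le10\max\big\{\|x\|_p^{2-p}\|b\|_p^p,\ \|b\|_p^2\big\}.
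\end{equation}
The case $x=0$ is clear, so by homogeneity assume $\|x\|_p=1$. Put $\beta=\|b\|_p$. If $\beta>1$, the left side is at most $2\beta+\beta^2/2\le10\beta^2$.

Let $\beta\le1$. The map $t\mapsto\operatorname{sign}(t)|t|^{p-1}$ is $(p-1)$-H\"older with constant $2$. Integrating in each coordinate gives $\|x+b\|_p^p\le1+\theta$, where $\theta=p\ip{J_p(x)}{b}+2\beta^p$ and $|\theta|\le4\beta$. By concavity, $(1+\theta)^{2/p-1}\le1+(2/p-1)\theta$. Hence
\[
\|x+b\|_p^2\le1+\tfrac2p\theta+\theta^2\le1+2\ip{J_p(x)}{b}+20\beta^p,
\]
which proves \eqref{eq:holder}.

Now take $b=\zeta h$, $r=\|x\|_p$ and $\delta=\zeta^{1/q}D$. Since $p/q=p-1$ and $2/q\le1$, the right side of \eqref{eq:holder} is at most $10\zeta\max\{r^{2-p}\delta^p,\delta^2\}$. This is at most $\zeta r^2/4$ if $r\ge40\delta$, and at most $400\zeta\delta^2$ otherwise.\qed
\end{proof}

\begin{lemma}\label{l:inner}
For any $g,v\in\R^d$, the output $(y,\lambda)$ of $\mathrm{Inner}(g,v)$ satisfies, for all $x\in Q$,
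\[
\ip{g}{y-x}\le\ip{\lambda}{x-v}-\tfrac12\|y-v\|_p^2-\tfrac14\|\lambda\|_q^2+1600\,D^2n^{-2/q}.
\]
\end{lemma}
\begin{proof}
Let $\psi(u)=\ip{g}{u}+\frac12\|u-v\|_p^2$. The identities for $J_p$ give $\|h_t\|_q=\|u_{t-1}-v\|_p$ and
\[
\psi(u_{t-1})+\ip{g+h_t}{x-u_{t-1}}=\ip{g}{x}+\ip{h_t}{x-v}-\tfrac12\|h_t\|_q^2 .
\]
By Lemma~\ref{l:norm} and the optimality of the LMO answer,
\begin{align*}
\psi(u_t)\le{}&(1-\zeta_t)\psi(u_{t-1})\\
&+\zeta_t\Big(\ip{g}{x}+\ip{h_t}{x-v}-\tfrac14\|h_t\|_q^2+400\,\zeta_t^{2/q}D^2\Big).
\end{align*}
Multiply by $A_t$, sum over $t$, and divide by $A_n$. The brackets receive weights $t/A_n$, which sum to one. Jensen's inequality gives $\sum_t\frac t{A_n}\|h_t\|_q^2\ge\|\lambda\|_q^2$ and
\[
\sum_t\frac t{A_n}\zeta_t^{2/q}\le\Big(\sum_t\frac{t\zeta_t}{A_n}\Big)^{2/q}\le(4/n)^{2/q}\le4n^{-2/q}.
\]
The claim follows.\qed
\end{proof}

\begin{theorem}\label{th:upper}
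Let $1<p\le2$, and let Assumptions 1 and 2 hold on $Q$. In every dimension, Algorithm~\ref{alg} uses $N$ rounds, $K=Nn$ LMO calls and $T=NB$ stochastic queries, and
\[
\E f(x_N)-f^*\le\frac{72(q-1)LD^2}{N^2}+76800\,\Err(N,K)+\frac{(q-1)\sigma^2N^2}{4LT}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $p\in(1,2)$ and $a\ge1$; constants below depend only on them. Let $\Gamma$ be sufficiently large, and let $K$ be an integer with $\Gamma\le K\le\Gamma^{(q+2)/4}$. Put
\[
N_*:=\Gamma\Big(\frac\Gamma K\Big)^{2/(q-2)},\qquad T_*:=N_*+\frac{\sigma^2N_*^2}{L\varepsilon}.
\]
Algorithm~\ref{alg} reaches expected error $\varepsilon$ with $O(K)$ LMO calls, $O(N_*)$ rounds and $O(T_*)$ stochastic queries simultaneously.

Conversely, let $d\ge C(K+T_*)^6$. Suppose a method with stochastic queries and at most $K$ LMO calls returns a feasible point of expected error at most $\varepsilon$ on every instance. Then it needs $\Omega(T_*)$ queries. If it makes at most $d^a$ queries, it also needs $\Omega(N_*)$ rounds.

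For $p=1$, the converse holds for every $K\ge\Gamma$ with $N_*=\Gamma$. A minibatch Frank--Wolfe method attains it, up to a factor $\ln d$ in the number of queries.
\end{corollary}
Both results are proved in Appendix~\ref{a:upper}.

\begin{remark}[Gradient-free version]\label{rem:zo}
Fix $p\in(1,2]$ and put $\gamma=\varepsilon/(2M_2)$. On the Euclidean $\gamma$-neighbourhood of $Q$, let $f=\E f(\cdot,\xi)$ be convex, and let $f(\cdot,\xi)$ be $M_2(\xi)$-Lipschitz in $\ell_2$ with $\E M_2(\xi)^2\le M_2^2$. Assume there is no adversarial noise. Let $f_\gamma$ be the average of $f$ over balls of radius $\gamma$. We use the following facts from \cite{Gas}, restated in \cite[Section 4]{Source}.
\begin{itemize}
\item We have $f\le f_\gamma\le f+\varepsilon/2$ on $Q$.
\item For $u$ uniform on the unit sphere, $\frac d{2\gamma}\big(f(x+\gamma u,\xi)-f(x-\gamma u,\xi)\big)u$ satisfies Assumption 2 for $f_\gamma$ with $\sigma^2=O(q\,d^{2-2/p}M_2^2)$.
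\item If $f$ is $M$-Lipschitz in $\ell_p$, then $f_\gamma$ is $L$-smooth with $L=2\sqrt dMM_2/\varepsilon$.
\end{itemize}
If $f$ is already $L$-smooth on the neighbourhood, so is $f_\gamma$ on $Q$. In either case, for $\Gamma\ge1$, Theorem~\ref{th:upper} applied to $f_\gamma$ gives expected error $\varepsilon$ with
\[
N=O(\sqrt\Gamma),\qquad T=O\Big(N+\frac{d^{2-2/p}M_2^2D^2}{\varepsilon^2}\Big),\qquad K=O\big(\Gamma^{(q+2)/4}\big).
\]
The first two are the estimates of \cite{Source}, up to constants depending on $p$ and the rounding of batch sizes. In the smooth case and in high dimension, Theorem~\ref{th:lower}(i) shows that the third cannot be lowered with $O(\sqrt\Gamma)$ rounds of polynomially many queries.
\end{remark}

\section{Discussion}\label{s:disc}
The table shows the ends of the trade-off for fixed $L$, $D$ and $\sigma>0$ in high dimension. The first row is the guarantee of \cite{LZ}, and the other rows come from Corollary~\ref{cor}.
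\begin{center}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{7pt}
\begin{tabular}{llll}
\hline
Norm & LMO calls & Rounds & Stochastic gradients\\\hline
$p=2$ & $\varepsilon^{-1}$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-2}$\\
$1<p<2$ & $\varepsilon^{-1}$ & $\varepsilon^{-1}$ & $\varepsilon^{-3}$\\
$1<p<2$ & $\varepsilon^{-(q+2)/4}$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-2}$\\
$p=1$ & $\varepsilon^{-r}$, any fixed $r\ge1$ & $\varepsilon^{-1}$ & $\varepsilon^{-3}$, up to $\ln d$\\\hline
\end{tabular}
\end{center}
At the Frank--Wolfe LMO budget the exponents jump at $p=2$. For any fixed $p<2$, sliding saves at most a constant factor in rounds. With Bregman projections, $\varepsilon^{-1/2}$ rounds and $\varepsilon^{-2}$ samples suffice for all these norms, up to logarithms \cite{Lan12}. The loss is therefore caused by LMO access.

The lower bounds have three limits. First, they do not apply to a set known in advance, such as the standard simplex, where a method can project without calling the LMO. Second, the sample bound concerns stochastic gradients under Assumption 2. It is not a bound on function values in terms of $M_2$. Third, the proof of the non-smooth Theorem 1 of \cite{Source} uses the $\ell_p$ sliding guarantee that we refute for $p<2$. We do not claim that its non-smooth estimates are out of reach for every method.

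\section{Conclusion}\label{s:concl}
For smooth convex problems in $\ell_p$ with fixed $p\in(1,2)$, on high-dimensional sets given by an LMO, we found the optimal orders of rounds and samples for every LMO budget between that of Frank--Wolfe and that of full acceleration. For $p=1$ acceleration is impossible in this regime. We did not optimize the numerical constants or the sixth power in the dimension requirement. The trade-off in moderate dimension remains open.

\appendix
\section{Proof of Theorem~\ref{th:lower}}\label{a:lower}
\textbf{Parameters.} Take
\[
s=\lfloor d^{2/3}\rfloor,\qquad R=\lfloor d^{1/6}\rfloor,\qquad \rho^2=56(a+2).
\]
Let $T_0=0$ in case (i) and $T_0=T$ in case (ii). Since $V\le256K$, a large enough $C=C(a)$ ensures
\[
VsR\le d-1,\quad s\ge\max\{2^{15}(V+T_0)^4,\,4\rho^2\},\quad R\ge\max\{d^{1/7},10^6\}.
\]
As $\eta^2=2^{-14}V^{-3}$, we obtain
\begin{equation}\label{eq:par}
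s\eta^2/2\ge V+T_0,\qquad R^{-\rho^2/8}\le d^{-a-2}.
\end{equation}
In both cases the method makes at most $d^a$ queries.

Rescaling the variable and the objective preserves $\sigma^2/(L\Err)$ and the ratio of the error to $\Err$. So we may assume $D=6$ and $L=\Lambda$, and use the random instance $(Q,F)$. From $K/N\le n\le2K/N$ we get
\begin{equation}\label{eq:nu}
\Err/(9216\Lambda)\le\nu\le\Err .
\end{equation}
By Lemma~\ref{l:obj}, $\|\nabla F\|_q\le\nu+m\tau\sqrt\Lambda\le1+2\sqrt\Lambda\le LD$.

\smallskip\noindent\textbf{The stochastic oracle.} In case (ii), let $\xi$ be a Bernoulli variable with mean $\pi=\min\{1,\Lambda\tau^2/\sigma^2\}$. Let $j(x)$ be the last group that is not silent at $x$, and put
\[
G(x,\xi)=\nabla F(x)+(\xi/\pi-1)\nabla F_{j(x)}(x).
\]
If all groups are silent, put $G(x,\xi)=\nabla F(x)$. This oracle is unbiased. By Lemma~\ref{l:obj}, its variance is at most $\Lambda\tau^2(1-\pi)/\pi\le\sigma^2$. Moreover,
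\begin{equation}\label{eq:succ}
\pi T\le\frac{\Lambda\nu}{32N\sigma^2}\cdot\frac{\sigma^2N^2}{\Lambda\Err}\le\frac N{32}.
\end{equation}

\smallskip\noindent\textbf{A simulated run.} We run the method, with the same random seed and samples, against a simulator. The simulator keeps a counter $k$, initially $0$, and treats $\chi_1,\dots,\chi_k$ as revealed. A group is \emph{complete}, \emph{partial} or \emph{untouched} if all, some but not all, or none of its vectors are revealed. At most one group is partial. The rules are as follows.
\begin{itemize}
\item At an LMO call, increase $k$ by one and answer with the LMO of $Q_k$.
\item At a round in case (i), or a query with $\xi=1$ in case (ii), round $k$ up to a multiple of $n$. Answer as if every untouched group were silent, using $F_j^0$ for it.
\item At a query with $\xi=0$, leave $k$ unchanged and again answer as if every untouched group were silent.
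\end{itemize}
In case (ii), abort with output $0$ just before answering an $(N+1)$st query with $\xi=1$. Then $k\le K+Nn\le2Nn$ throughout the run.

The first two rules use only revealed vectors. The third uses one further bit, namely whether the partial group is silent at the query $x$. If it is silent, its gradient is $\nabla F_j^0(x)$, and $j(x)$ is determined by the complete groups. If it is not silent, it is the group $j(x)$, and its gradient cancels in $G(x,0)$. So the run uses at most $T_0$ such bits, and it never uses an untouched group.

\smallskip\noindent\textbf{Bad events.} We bound the probabilities of four events in the simulated run.

\emph{1. An untouched group is not silent at some query.} Conditionally on the run so far, the untouched groups have their original distribution. By Lemma~\ref{l:tail} and \eqref{eq:par}, the probability is at most $d^a\cdot m\cdot2d^{-a-2}\le2/d<0.01$.

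\emph{2. Some LMO call violates the hypothesis of Lemma~\ref{l:lmo},} with $k$ the counter before the call. Fix a string in $\{0,1\}^{T_0}$, and consider the run in which the simulator reads its extra bits from this string. That run uses only revealed vectors. Conditionally on its past, the unrevealed vectors therefore have their original distribution. By Lemma~\ref{l:tail} and \eqref{eq:par}, it contains a violation with probability at most $2KV\exp(-V-T_0)$. The simulated run coincides with one of these $2^{T_0}$ runs. Since $V\ge\max\{K,128\}$, the total probability is at most $2V^2\exp(-V)<0.01$.

\emph{3. The run is aborted.} By \eqref{eq:succ} and Markov's inequality, the probability is at most $1/32$.

\emph{4. The output satisfies $S'>\|\hat x\|_2/96$,} where $S':=s^{-1/q}\sum_{i>2Nn}\ip{\chi_i}{\hat x}$. The output is independent of the vectors in this sum. Given $\hat x$, the variable $S'$ has mean zero and variance at most $\|\hat x\|_2^2/R$. By Chebyshev's inequality, the probability is at most $96^2/R<0.01$.

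\smallskip\noindent\textbf{Conclusion.} With probability at least $3/4$, none of these events occurs. Then Lemmas~\ref{l:lmo} and~\ref{l:obj} show, by induction over the calls, that every simulated answer is the true answer. So the real run has the same output $\hat x$.

If $\hat x\in Q$, then $\|\hat x\|_2\le3$, and hence $S'\le1/32$. Lemma~\ref{l:gap} and \eqref{eq:nu} give
\[
F(\hat x)-\min_QF\ge\nu/4\ge\Err/(36864\Lambda).
\]
By averaging, some fixed choice of $\chi_1,\dots,\chi_V$ has the required property.\qed

\section{Proofs of Theorem~\ref{th:upper} and Corollary~\ref{cor}}\label{a:upper}
Let $x_*$ be a minimizer of $f$ on $Q$.

\smallskip\noindent\textbf{The centres.} Since $(p-1)(q-1)=1$, the function $\omega(x)=\frac{q-1}2\|x-x_0\|_p^2$ is $1$-strongly convex in $\ell_p$. Put
\[
W_k:=\omega(x_*)-\omega(v_k)-\ip{\nabla\omega(v_k)}{x_*-v_k}\ge0,
\]
so that $W_0\le(q-1)D^2/2$. The update of $v_k$ says that $\lambda_k=3(\nabla\omega(v_k)-\nabla\omega(v_{k-1}))$. The three-point identity for Bregman divergences, followed by Young's inequality, gives
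\begin{align*}
\ip{\lambda_k}{x_*-v_{k-1}}&\le3(W_{k-1}-W_k)-\tfrac32\|v_k-v_{k-1}\|_p^2+\ip{\lambda_k}{v_k-v_{k-1}}\\
&\le3(W_{k-1}-W_k)-\tfrac12\|v_k-v_{k-1}\|_p^2+\tfrac14\|\lambda_k\|_q^2 .
\end{align*}
Write $\beta=1600D^2n^{-2/q}$ and $P_k=\|y_k-v_{k-1}\|_p^2+\|v_k-v_{k-1}\|_p^2$. By Lemma~\ref{l:inner},
\[
k\ip{g_k}{y_k-x_*}\le72L(W_{k-1}-W_k)-12LP_k+24L\beta .
\]
We have $y_1-y_0=y_1-v_0$, and for $k\ge2$
\[
y_k-y_{k-1}=(y_k-v_{k-1})+(v_{k-1}-v_{k-2})+(v_{k-2}-y_{k-1}).
\]
Hence $\sum_k\|y_k-y_{k-1}\|_p^2\le6\sum_kP_k$, and therefore
\begin{equation}\label{eq:regret}
\sum_{k=1}^N\Big(k\ip{g_k}{y_k-x_*}+2L\|y_k-y_{k-1}\|_p^2\Big)\le36(q-1)LD^2+24LN\beta .
\end{equation}

\smallskip\noindent\textbf{The outer loop.} Note that $x_k-z_k=\zeta_k(y_k-y_{k-1})$. Smoothness at $z_k$ and convexity give
\[
f(x_k)\le(1-\zeta_k)f(x_{k-1})+\zeta_k\big(f^*+\ip{\nabla f(z_k)}{y_k-x_*}\big)+\tfrac L2\zeta_k^2\|y_k-y_{k-1}\|_p^2 .
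\]
Multiply by $A_k$, use $A_k\zeta_k^2\le2$, and sum over $k$:
\begin{equation}\label{eq:outer}
A_N\big(f(x_N)-f^*\big)\le\sum_{k=1}^N\Big(k\ip{\nabla f(z_k)}{y_k-x_*}+L\|y_k-y_{k-1}\|_p^2\Big).
\end{equation}
Let $\delta_k=\nabla f(z_k)-g_k$. By Young's inequality,
\[
k\ip{\delta_k}{y_k-x_*}\le k\ip{\delta_k}{y_{k-1}-x_*}+\frac{k^2\|\delta_k\|_q^2}{4L}+L\|y_k-y_{k-1}\|_p^2 ,
\]
and the first term on the right has mean zero. Combining this with \eqref{eq:batch}, \eqref{eq:regret} and \eqref{eq:outer}, we obtain
\[
A_N\big(\E f(x_N)-f^*\big)\le36(q-1)LD^2+24LN\beta+\frac{(q-1)\sigma^2}{4LB}\sum_{k=1}^Nk^2 .
\]
Since $A_N\ge N^2/2$ and $\sum_kk^2\le NA_N$, Theorem~\ref{th:upper} follows.\qed

\smallskip\noindent\textbf{Upper bounds in Corollary~\ref{cor}.} By definition, $\Err(N_*,K)=\varepsilon$ and $\sqrt\Gamma\le N_*\le\Gamma\le K$. For $p>1$ take
\[
N=\lceil C_1N_*\rceil,\qquad n=\lceil K/N_*\rceil,\qquad B=\max\big\{1,\lceil q\sigma^2N/(L\varepsilon)\rceil\big\}.
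\]
If $C_1=C_1(p)$ is large, each term in Theorem~\ref{th:upper} is at most $\varepsilon/3$. The three budgets are then as stated.

For $p=1$, replace lines 5 and 6 of Algorithm~\ref{alg} by $y_k\gets\mathrm{LMO}(g_k)$. Inequality \eqref{eq:outer} still holds, and now $\ip{g_k}{y_k-x_*}\le0$. Thus
\[
\E f(x_N)-f^*\le2LD^2/N+D\max_k\E\|\delta_k\|_\infty .
\]
For $d\ge8$, apply \eqref{eq:batch} in the norm $\ell_{\ln d}$, which is within a factor $3$ of $\ell_\infty$. This gives $\E\|\delta_k\|_\infty^2\le9\sigma^2\ln d/B$. So $N=O(\Gamma)$ and $B=O(1+\sigma^2D^2\varepsilon^{-2}\ln d)$ suffice, and $NB=O(T_*\ln d)$.

\smallskip\noindent\textbf{Lower bounds in Corollary~\ref{cor}.} Let $1\le p<2$ and $N=\lfloor c_1N_*\rfloor$, where $0<c_1\le1$. For large $\Gamma$ we have $1\le c_1N_*/2\le N\le K$, and so
\[
c_1^{-(1-2/q)}\varepsilon\le\Err(N,K)\le(c_1/2)^{-(1-2/q)}\varepsilon .
\]
Since $q>2$, we can fix $c_1=c_1(p,a)$ so that $\frac34c\,\Err(N,K)>\varepsilon$.

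An exact gradient is a valid stochastic gradient. By Theorem~\ref{th:lower}(i), a method with at most $d^a$ queries therefore needs more than $N$ rounds. In particular, every method needs more than $N$ queries. By Theorem~\ref{th:lower}(ii), it also needs more than $\sigma^2N^2/(L\Err(N,K))$ queries. This number is at most $T_*$, so the dimension condition of that theorem holds. Together the two bounds give $\Omega(T_*)$.\qed
\end{document}
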